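# The Price of an Unknown Graph: A Tight Computational Gap in Classification Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features and the label form a Bayesian network, the optimal classifier is a sum of logarithms of low-dimensional densities. Finding the graph is NP-hard beyond trees, and Tenzer et al. (2020) suggested avoiding this step by fitting real weights to log-density features. We determine what it costs not to know the graph. If the label has about $s$ children, exhaustive search pays an excess error of order $(s/n)^{1/2}$ from $n$ samples, up to logarithms. We prove that for $n$ between $s$ and about $s^2$, every algorithm that makes polynomially many statistical queries pays $(s/n)^{1/4}$. This holds even if all variables are binary and observed, and no node has more than two parents. A one-pass linear classifier on log-density features matches the bound up to logarithms. Its guarantee holds for every distribution and every density estimator, with no faithfulness, positivity or eigenvalue condition. For Lipschitz conditional densities bounded away from zero, it attains the nonparametric minimax rate, up to logarithms, in polynomial time.

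## 1. Introduction

Let $X=(X_1,\dots,X_d)$ be a vector of features and let $Y\in\{-1,+1\}$ be a label. From $n$ independent copies of $(X,Y)$, we wish to build a rule whose probability of error is close to the smallest possible. The best rule is the sign of the log-odds
$$F^*(x)=\log\frac{P(Y=+1\mid x)}{P(Y=-1\mid x)}.$$
Without structural assumptions, estimating $F^*$ takes a number of samples exponential in $d$.

If $(X,Y)$ is a Bayesian network, then $F^*$ is a sum of low-dimensional log-density ratios, one for $Y$ and one for each of its children. With a known graph, classification therefore reduces to low-dimensional density estimation. An unknown tree can be fitted in polynomial time (Chow and Liu, 1968; Friedman et al., 1997). With two parents per node, finding the best-scoring graph is already NP-hard (Chickering, 1996).

Tenzer et al. (2020) proposed a way around this obstacle. The optimal rule for forests is linear in the log univariate and bivariate densities, with integer coefficients that encode the graph. They fitted real coefficients instead, and the resulting classifier did well on simulated networks with three parents per node. Their analysis compares it with the best support vector machine on the same features, and has an error term of order at least $d/\sqrt n$. It leaves open whether a rule of this kind can approach the Bayes risk outside trees, whether it can exploit sparsity, and what is lost by never finding the graph.

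We answer these questions for log-density features of any order. Let $s$ be the number of terms in $F^*$. The excess error has two parts: the cost of density estimation, which is paid even when the graph is known, and the price of the unknown graph. Up to logarithmic factors, this price is as follows.

| Method | Price of the unknown graph |
|---|---|
| Exhaustive search, in exponential time | $(s/n)^{1/2}$ |
| Standard bound for $\ell_1$-constrained logistic regression | $(s^2/n)^{1/4}$ |
| Algorithm 1, in polynomial time | $(s/n)^{1/4}$ |
| Polynomially many statistical queries, for $s\le n\lesssim s^2$ | at least $(s/n)^{1/4}$ |

In this range, reaching excess error $\varepsilon$ efficiently takes $s/\varepsilon^4$ samples, although $s/\varepsilon^2$ suffice in principle. Replacing the graph by real weights loses accuracy, but no efficient statistical query algorithm loses substantially less.

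Section 2 reviews earlier work and Section 3 describes the classifier. In Section 4 we present the lower bound, the matching upper bound and the nonparametric rates. Section 5 discusses what remains open.

## 2. Background

Section 2.1 recalls the known guarantees for Bayesian network classifiers. Section 2.2 describes the model of computation used in our lower bound.

### 2.1 Bayesian Network Classifiers

A Bayesian network consists of a directed acyclic graph and, for each node, a conditional law given its parents. We call this law the *mechanism* of the node. The joint law is the product of the mechanisms. Naive Bayes, its tree-augmented version (Friedman et al., 1997) and the $k$-dependence classifiers of Sahami (1996) allow each feature zero, one and $k$ parents besides the label.

For discrete trees, the Chow–Liu algorithm has Kullback–Leibler (KL) risk of order $d/n$, up to logarithms (Bhattacharyya et al., 2021). Bhattacharyya et al. (2024) obtain this rate for any bounded in-degree. They estimate all candidate mechanisms and then run exponential weights over graphs. Their method is efficient for special families, such as trees and networks with a known chordal skeleton, and takes exponential time in general.

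Linear classifiers on estimated log-densities avoid the search over graphs. Fan et al. (2016) used univariate densities, and Tenzer et al. (2020) added bivariate ones. If the target is a sum of $s$ out of $N$ bounded features, an $\ell_1$ constraint gives excess logistic risk of order $s\sqrt{\log N/n}$ (Kakade et al., 2008). This bound is informative only for $n\gg s^2$. The usual faster bounds need restricted eigenvalue conditions, which networks with strong dependencies may violate.

### 2.2 Statistical Queries

A statistical query algorithm accesses the distribution through approximate expectations (Kearns, 1998). We use the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). Given a function $\psi(x,y)\in[0,1]$ with mean $p$, it returns any number within
$$\max\Big\{1/n,\ \sqrt{p(1-p)/n}\Big\}$$
of $p$. This is the accuracy of an average of $n$ samples. The algorithm may be adaptive and randomized, and its computation between queries is unrestricted. Kernel density estimates, moment-based screening and gradient methods can all be expressed through such queries.

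For sparse linear regression, Zhang et al. (2017) showed that a class of penalized estimators cannot beat the slow $\ell_1$ rate. Buhai et al. (2024) and Kelner et al. (2024) gave evidence that all efficient predictors need about $s^2$ samples. They plant a sparse direction of unusually small variance, and we borrow this idea.

Their conclusion does not carry over to Bayesian networks, where we show that about $s$ samples suffice for constant accuracy. The gap here concerns the accuracy. A planted direction also ties $s$ variables together, whereas our networks must have two parents per node and no hidden variables.

## 3. The Multiplicative Log-Density Classifier

Only the mechanisms of $Y$ and of its children involve the label. A *candidate* $c$ is a proposed mechanism of one of these two kinds. It is either a pair of conditional densities $q_{\pm}(x_i\mid x_J)$ for a child, or a conditional probability $q(y\mid x_J)$ for the label. Its log-ratio is, respectively,
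$$r_c(x)=\log\frac{q_+(x_i\mid x_J)}{q_-(x_i\mid x_J)}\qquad\text{or}\qquad r_c(x)=\log\frac{q(+1\mid x_J)}{q(-1\mid x_J)}.$$
Infinite values are allowed, and $\log(0/0)=0$. The features may be discrete or continuous.

Let $\mathcal C$ be a library of $N$ candidates. A Bayesian network $Q$ on $(X,Y)$ is a *$(\mathcal C,s)$-network* if $Y$ has $s-1$ children and the $s$ mechanisms involving $Y$ form a subset $I\subseteq\mathcal C$. All other mechanisms are arbitrary, and may have any number of parents. They cancel from the posterior, which gives the following lemma. We write $\sigma(u)=1/(1+e^{-u})$.

**Lemma 1.** *If $Q$ is a $(\mathcal C,s)$-network, then $Q(y\mid x)=\sigma\big(y\sum_{c\in I}r_c(x)\big)$ for $Q$-almost every $(x,y)$.*

The optimal rule thus gives weight one to the candidates in $I$ and weight zero to the others. We allow arbitrary nonnegative weights and make no attempt to recover $I$.

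> **Algorithm 1: The multiplicative log-density classifier**
>
> **Input:** Two independent samples of size $n\ge3$, and a bound $k$ on the number of feature parents.
>
> **Step 1:** From the first sample, estimate $p_y(x_i\mid x_J)$ and $p(y\mid x_J)$ for all $|J|\le k$ and $i\notin J$. These estimates form a library $\mathcal C$ of size $N\le(d+1)^{k+1}$.
>
> **Step 2:** Set $B=\log n$, and let $\phi_c$ be $r_c$ truncated to $[-B,B]$. Let $\mathcal A=\{2^{-j}/(5B):0\le j<\log_2n\}$. Set $v_1(c,a)=1/(N|\mathcal A|)$ for all $c\in\mathcal C$ and $a\in\mathcal A$.
>
> **Step 3:** For each point $(x_t,y_t)$ of the second sample, compute
> $$f_t=\sum_{c,a}a\,v_t(c,a)\,\phi_c,\qquad \rho_t=\sigma(-y_tf_t(x_t)),$$
> $$v_{t+1}(c,a)=v_t(c,a)\big(1+a\rho_ty_t\phi_c(x_t)\big).$$
>
> **Output:** The classifier $\operatorname{sign}\hat f$, where $\hat f=\frac1n\sum_{t=1}^nf_t$.

The output is linear in the truncated log-density ratios. Step 3 takes $nN$ feature evaluations and $O(nN\log n)$ arithmetic operations, and does not need to know $s$. For $k=1$, the features involve only univariate and bivariate densities.

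The update is a version of Winnow (Littlestone, 1988), in the product form of Cesa-Bianchi et al. (2007). Mixing learning rates follows Koolen and van Erven (2015), and tracking the total weight as a gambler's wealth follows Orabona and Pál (2016).

## 4. Theoretical Analysis

Let $P$ be the law of the data, and let $\ell(u)=\log(1+e^{-u})$. The error rate and the logistic risk of a score $f$ are
$$R(f)=P\big(Y\ne\operatorname{sign}f(X)\big),\qquad L(f)=\mathbb E\,\ell(Yf(X)).$$
Their infima over all scores are $R^*=R^*(P)$ and $L^*$. They are related by the standard inequality (Zhang, 2004)
$$R(f)-R^*\le\sqrt{2\,(L(f)-L^*)}.\tag{1}$$
All proofs are in the appendix.

### 4.1 A Lower Bound for Efficient Classifiers

Our main result is that two parents per node are enough to force a slow rate.

**Theorem 2.** *For every $A\ge1$ there are constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$, $s\le n\le cs^2$ and $d=s^{17}$. For every algorithm that makes at most $d^A$ queries to $\mathrm{VSTAT}(n)$, there are a Bayesian network on $Y$ and $d$ binary features, and valid oracle answers, for which the output $\hat f$ satisfies*
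$$\mathbb E\,R(\hat f)-R^*\ge c\,(s/n)^{1/4}.$$
*In this network $Y$ is a root with $2s$ children, and every node has at most two parents, counting $Y$.*

We now describe the hard distributions. Fix a small constant $\kappa>0$, take $s$ large in terms of $\kappa$, and set
$$\varepsilon=\kappa(s/n)^{1/4},\qquad m=s^4,\qquad \eta=s^{-3},\qquad M=\lceil s/(\eta\varepsilon)^2\rceil.$$
For $s\le n\le s^2$ we have $\kappa s^{-1/4}\le\varepsilon\le\kappa$ and $M\le s^8$. For each set $T\subset[m]$ of size $s$, define a law $P_T$ in four steps.

1. **Signals.** The label $Y$ is uniform. Given $Y$, the signs $X_i$ for $i\in T$ are independent, with $P(X_i=x\mid Y)\propto e^{xY/\sqrt s}$. Put $S=s^{-1/2}\sum_{i\in T}X_i$.
2. **Measurements.** The signs $Z_1,\dots,Z_M$ are drawn independently with mean $\eta S/\sqrt s$.
3. **Decoys.** The signs $X_j$ for $j\in[m]\setminus T$ are drawn independently with mean $\mu(Z)$. Here $\mu(Z)$ is $\mathbb E[S\mid Z]/\sqrt s$ truncated to $[-\frac12,\frac12]$.
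4. **Alarms.** Let $\lambda(Z)=\log\big[P(Z\mid Y=+1)/P(Z\mid Y=-1)\big]$. The bits $D_1,\dots,D_s$ are drawn independently. If $Y=+1$ and $\lambda(Z)\ge j/s$, then $D_j=1$ with probability $1-e^{-1/s}$. Otherwise $D_j=0$.

The law of $(Y,Z,D)$ and the functions $\mu,\lambda$ do not depend on $T$. The *reference law* $P_\circ$ has the same law of $(Y,Z,D)$, but draws all of $X_1,\dots,X_m$ as decoys.

The measurements reveal $S$ up to an error of order $\varepsilon$. On an event of constant probability, the silence of the alarms cancels the evidence in $Z$. The label can then be predicted only from the residual $S-\lambda/2$, which depends on $T$. The decoys make $T$ hard to find.

Under $P_T$, each measurement has $s$ parents. Computing $S$ by an observed circuit would reveal $T$, so we wire the measurements at random instead. For a map $\pi:[M]\to T$, let $P_{T,\pi}$ be the law obtained by giving $Z_l$ the mean $\eta X_{\pi(l)}$ in step 2, with $\mu$ and $\lambda$ unchanged. Averaging over a uniformly random $\pi$ gives
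$$\mathbb E_\pi P_{T,\pi}=P_T.\tag{2}$$

**Lemma 3.** *One can append binary features, given by fixed functions of $(X,Z)$, so that every $P_{T,\pi}$ becomes a network as in Theorem 2.*

Since these functions do not depend on $(T,\pi)$, the appended features can be ignored in the analysis. The next two lemmas show that knowing $T$ improves the error by order $\varepsilon$, while different sets $T$ give almost uncorrelated laws.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that $R^*(P_T)\le R^*(P_\circ)-c_0\varepsilon$.*

**Lemma 5.** *Let $G_T=dP_T/dP_\circ$. The quantity $\chi_j=\mathbb E_\circ[G_TG_{T'}]-1$ depends only on $j=|T\cap T'|$. It satisfies*
$$0\le\chi_j\le4^j\qquad\text{and}\qquad\chi_j\le C_j\big(\varepsilon^4/s+1/s^2\big),$$
*where $C_j$ depends only on $j$.*

Finally, a single query almost never detects the wiring.

**Lemma 6.** *For every $T$ and every query $\psi$, a uniformly random $\pi$ satisfies*
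$$\Pr_\pi\Big(\big|\mathbb E_{T,\pi}\psi-\mathbb E_T\psi\big|>\frac1{2n}\Big)\le2e^{-s^2/16}.$$

**Remark 1.** In these networks, the log-odds is a combination of $O(s)$ univariate and bivariate log-densities with coefficients $\pm1$. It thus has the sparse form assumed by Tenzer et al. (2020). One fixed library of $m+s+1$ candidates contains the exact mechanisms involving $Y$ for all of them. The difficulty lies entirely in choosing among the candidates.

### 4.2 Convergence to the Bayes Risk

We next show that Algorithm 1 attains the rate of Theorem 2. We condition on the first sample, so the library is fixed. Put $\Lambda=\log(Nn^2)$, and for $I\subseteq\mathcal C$ define
$$F=\sum_{c\in I}\phi_c,\qquad V=\sum_{c\in I}\phi_c^2,\qquad U=\sum_{c\in I}\log\cosh(\phi_c/2).$$
The first lemma is deterministic. The algorithm competes with $F$ after its margin is reduced by a multiple of $V$.

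**Lemma 7.** *For every sequence of examples, every $I\subseteq\mathcal C$ and every $a\in\mathcal A$,*
$$\sum_{t=1}^n\ell\big(y_tf_t(x_t)\big)\le\sum_{t=1}^n\ell\big(y_tF(x_t)-aV(x_t)\big)+\frac{|I|\Lambda}{a}+1.$$

The crude bound $V\le sB^2$ would give the usual requirement $n\gg s^2$. In a Bayesian network, however, $V$ is rarely large unless the margin $YF$ is large too. The next lemma makes this precise. It is related in spirit to the Hellinger subadditivity inequality of Daskalakis and Pan (2017).

**Lemma 8.** *Let $Q$ be a $(\mathcal C,s)$-network with candidate set $I$, and let $s\le n$. Then*
$$\mathbb E_Q\exp\big(U(X)-YF(X)/2\big)\le e^{1/2}.$$
*Moreover, for every data distribution $P$,*
$$L(F)-L^*\le\mathrm{KL}(P\|Q)+es/n.$$

Together these lemmas give an oracle inequality with leading constant one.

**Theorem 9.** *For every distribution $P$, every library $\mathcal C$ and every $(\mathcal C,s)$-network $Q$, the output of Algorithm 1 satisfies*
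$$\mathbb E\,L(\hat f)-L^*\le\mathrm{KL}(P\|Q)+18\sqrt{\frac{s\log n\,\log(Nn^2)}{n}}.$$

The distribution $P$ need not be a sparse network. Suppose it is one, with at most $k$ feature parents for $Y$ and for each child of $Y$. Then we may take $Q$ to be $P$ with these $s$ mechanisms replaced by their estimates. By the chain rule, $\mathrm{KL}(P\|Q)$ is the sum of their $s$ conditional KL errors. This is the usual bound for the plug-in classifier with a known graph, and the second term is the price of not knowing it.

**Remark 2.** Averaged sequential Bayes mixtures over a finite set $\mathcal F$ of scores have expected logistic risk at most $\min_{\mathcal F}L+\log|\mathcal F|/n$ (Yang and Barron, 1999). Apply this to the at most $(N+1)^s$ sums of at most $s$ features. By Lemma 8, for $s\le n$ the excess risk is at most
$$\mathrm{KL}(P\|Q)+s\,\big(e+\log(N+1)\big)/n.$$
On the networks of Theorem 2, this exhaustive method therefore has excess error $O(\sqrt{s\log s/n})$. So the obstacle in that theorem is computational.

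**Corollary 10.** *Let $P$ be a Bayesian network whose variables take at most $q$ values. Suppose that $Y$ has $s-1$ children, and that $Y$ and each child have at most $k$ feature parents. With add-one estimates in Step 1,*
$$\mathbb E\,R(\hat f)-R^*\le C\Big(\frac{sq^{k+1}}{n}\Big)^{1/2}+C\Big(\frac{s(k+1)\log^2(nd)}{n}\Big)^{1/4},$$
*where $C$ is an absolute constant.*

With $k=1$ and $q=2$, this matches Theorem 2 up to a factor of order $\sqrt{\log s}$.

### 4.3 Nonparametric Rates

The price in Theorem 9 does not depend on the complexity of the mechanisms. It is therefore negligible when density estimation is hard enough.

Let $\mathcal P$ be the class of Bayesian networks on $[0,1]^d\times\{-1,+1\}$ in which $Y$ is a root with $s-1$ children. Each child has at most $k$ feature parents. Its conditional densities take values in $[\frac12,2]$ and have $\beta$-Hölder norm at most 2, jointly in the child and these parents. Nothing is assumed about the other features.

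**Theorem 11.** *Let $2\le s\le d-k+1$. There are polynomial-time estimates in Step 1 for which*
$$\sup_{P\in\mathcal P}\big(\mathbb E\,R(\hat f)-R^*\big)\le C\sqrt s\,\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+k+1}}+C\Big(\frac{s\log^2(nd)}{n}\Big)^{1/4}.$$
*Conversely, every classifier $\tilde f$ trained on $n$ samples, even with knowledge of the graph, satisfies*
$$\sup_{P\in\mathcal P}\big(\mathbb E\,R(\tilde f)-R^*\big)\ge c\min\Big\{1,\ \sqrt s\,n^{-\frac{\beta}{2\beta+k+1}}\Big\}.$$
*The constants depend only on $k$ and $\beta$.*

Algorithm 1 is thus minimax optimal, up to logarithms, whenever $s\ge n^{(2\beta-k-1)/(2\beta+k+1)}$. This holds for all $s$ if $2\beta\le k+1$. Examples are Lipschitz densities with $k\ge1$, and $\beta=2$ with $k\ge3$.

**Remark 3.** The two classes may also follow unrelated graphs, as in Tenzer et al. (2020). Suppose they are equally likely, each has at most $k$ parents per node, and all conditional densities are as above. Run Step 3 on the features $\log\hat p_+(x_i\mid x_J)$ and $-\log\hat p_-(x_i\mid x_J)$. For the estimates of Theorem 11, these are bounded by $\log4$.

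The log-odds of the plug-in model $Q$ is a sum of $2d$ such features, so $V\le4d$. Lemma 7 with $aB\asymp n^{-1/2}$ then bounds the excess logistic risk by $\mathrm{KL}(P\|Q)+O(d\log^2(nd)/\sqrt n)$. For $2\beta\le k+1$, this again gives the minimax rate up to logarithms, now with $s\asymp d$.

## 5. Discussion

Real weights on log-density features provide a polynomial-time substitute for learning a Bayesian network. Its cost is an additive error of order $(s/n)^{1/4}$, up to logarithms. For rough nonparametric mechanisms this cost is absorbed by density estimation. For discrete mechanisms it dominates, and statistical query algorithms cannot avoid it.

The lower bound has three limitations. It concerns statistical queries and is not a reduction that covers all polynomial-time algorithms. It applies for $n\le cs^2$. Its networks also have deterministic nodes, large out-degrees and many more features than samples. We do not know whether the rate $(s/n)^{1/2}$ is efficiently attainable when $s$ is proportional to $d$, or when all conditional probabilities are bounded below. Nor do we settle the case of trees with $s\ll d$.

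The results here are theoretical. Algorithm 1 can replace the support vector machine in existing log-density classifiers, and an empirical comparison would be of interest.

## Appendix A. Proofs

### A.1 The Lower Bound

In this subsection $C$ denotes an absolute constant that may change between lines.

**Proof of Lemma 3.** The functions $\mu$ and $\lambda$ depend on $Z$ only through $K=\#\{l:Z_l=1\}$. Counting one coordinate at a time, a circuit with $O(M^2)$ gates of fan-in two computes all the indicators $1\{K=h\}$, $1\{K\le h\}$ and $1\{\lambda\ge j/s\}$. Append its gates as features. The alarm $D_j$ then has the two parents $Y$ and $1\{\lambda\ge j/s\}$.

For $j\in[m]$ and $0\le h\le M$, also append $H_{j,h}=1\{X_j=1,\ K\le h\}$. If $j\in T$, give $H_{j,h}$ the parents $X_j$ and $1\{K\le h\}$.

If $j\notin T$, give $H_{j,h}$ the parents $H_{j,h-1}$ and $1\{K=h\}$, with $H_{j,-1}=0$. When $K\ne h$, it copies $H_{j,h-1}$. When $K=h$, it is a fresh bit with mean $(1+\mu)/2$, where $\mu$ is evaluated at the count $h$. Finally, let $X_j=2H_{j,M}-1$.

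This produces the required joint law. Each signal and each measurement has one parent. The number of features is $O(M^2+mM)=O(s^{16})$, and we pad with constant features to reach $s^{17}$. ∎

**Two moment estimates.** For $t\in[-1,1]$, let $P_t$ be the law of $(S,Z)$ in steps 1 and 2 when $Y$ is replaced by $t$. Let $m_t=\mathbb E_t[S\mid Z]$, and let $\mathbb E$ denote expectation under $P_T$. We claim that
$$\mathbb E(m_1-m_{-1})^2\le C\varepsilon^4,\qquad \mathbb E|\lambda-2S|\le C\varepsilon.\tag{3}$$

We have $dP_t/dP_0=e^{tS}/\varphi(t)$, where $\varphi(u)=\cosh(u/\sqrt s)^s\in[1,e^{u^2/2}]$. Hence $\mathbb E_tS^4\le C$ and $\mathbb E_t(dP_{\pm1}/dP_t)^2\le C$.

Let $\hat S=\frac{\sqrt s}{\eta M}\sum_lZ_l$. Given $S$, the difference $\hat S-S$ is centered and sub-Gaussian with variance proxy $s/(\eta^2M)\le\varepsilon^2$. Therefore $\mathbb E_t(S-\hat S)^8\le C\varepsilon^8$. Put $e_t=\mathbb E_t[(S-\hat S)^2\mid Z]$. By Cauchy–Schwarz and Jensen,
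$$\mathbb E\,e_t^2\le C\,(\mathbb E_te_t^4)^{1/2}\le C\varepsilon^4.$$

Since $0\le dm_t/dt=\operatorname{Var}_t(S\mid Z)\le e_t$, the first claim follows by integrating over $t$. Since $\varphi(1)=\varphi(-1)$, we also have $\lambda=\int_{-1}^1m_t\,dt$. Together with $|m_t-\hat S|\le\sqrt{e_t}$, this gives the second claim.

**Proof of Lemma 4.** Let $F_T$ and $F_\circ$ be the log-odds under $P_T$ and $P_\circ$. For either law, the Bayes risk is $\frac12-\frac12\mathbb E\tanh(|F|/2)$. On the event $\mathcal E=\{0\le\lambda\le1,\ D=0\}$,
$$F_T=2S-\lfloor s\lambda\rfloor/s,\qquad F_\circ=\lambda-\lfloor s\lambda\rfloor/s\in[0,1/s].$$
The posterior under $P_\circ$ equals $P_T(Y\mid Z,D)$, and $\mathcal E$ is determined by $(Z,D)$. Applying Jensen's inequality on the complement of $\mathcal E$ gives
$$2\big(R^*(P_\circ)-R^*(P_T)\big)\ge\mathbb E\big[1_{\mathcal E}\tanh|S-\lambda/2|\big]-1/s.\tag{4}$$

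The variable $S$ lies on a lattice with spacing $2/\sqrt s$. Choose a multiple $\Delta$ of this spacing in $[\varepsilon/8,\varepsilon/4]$. The KL divergence between the laws of $Z$ given $S=u$ and given $S=u+\Delta$ is at most
$$2M\eta^2\Delta^2/s\le4\Delta^2/\varepsilon^2\le1/4.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Let $g(u)=P(|u-\lambda/2|\ge\Delta/2\mid S=u)$. The value $\lambda(Z)/2$ cannot be strictly within $\Delta/2$ of both $u$ and $u+\Delta$, so $g(u)+g(u+\Delta)\ge1/2$. By the local limit theorem for the binomial law, each lattice point in $[0,1]$ has $P_{-1}$-probability at least $1/(C\sqrt s)$. Summing over $u\in[\frac18,\frac14]$ yields
$$P_{-1}\big(S\in[\tfrac18,\tfrac38],\ |S-\lambda/2|\ge\varepsilon/16\big)\ge c_1$$
for an absolute constant $c_1>0$.

On this event, $\lambda\notin[0,1]$ forces $|\lambda-2S|>1/4$. By (3), this has probability at most $C\varepsilon$. Moreover, $D=0$ whenever $Y=-1$. The right side of (4) is therefore at least
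$$\tfrac12(c_1-C\varepsilon)\tanh(\varepsilon/16)-1/s.$$
For small $\kappa$ and large $s$, this is at least an absolute constant times $\varepsilon$. ∎

**Proof of Lemma 5.** Given $(Y,Z,D)$, the coordinates of $X$ are independent with mean $\mu$ under $P_\circ$. The ratio $G_T$ depends on them only through $X_T$, and its form does not involve $D$. Expand $G_T$ and $G_{T'}$ in the orthonormal basis of products of $(X_i-\mu)/\sqrt{1-\mu^2}$. By exchangeability within $T$,
$$\chi_j=\sum_{h=1}^j\binom jh\,\mathbb E\frac{b_h^2}{(1-\mu^2)^h},\qquad b_h=\mathbb E\Big[\prod_{l=1}^h(X_{i_l}-\mu)\,\Big|\,Y,Z\Big],$$
where $i_1,\dots,i_h\in T$ are distinct.

Equivalently, $\chi_j$ is the mean $\chi^2$ divergence between the conditional laws of $j$ signals and of $j$ decoys. Every outcome of the latter has probability at least $4^{-j}$, so $\chi_j\le4^j$.

Let $\bar m=\mathbb E[S\mid Z]$. It lies between $m_{-1}$ and $m_1$, and $\mathbb E\bar m^4\le C$. Since $b_1=m_Y/\sqrt s-\mu$,
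$$|b_1|\le|m_1-m_{-1}|/\sqrt s+1\{|\bar m|>\sqrt s/2\}.$$
By (3) and Markov's inequality, $\mathbb Eb_1^2\le C(\varepsilon^4/s+1/s^2)$.

Now let $h\ge2$. Given $(S,Y,Z)$, the vector $X_T$ is uniform among sign vectors with the prescribed sum. Sampling $h$ coordinates with and without replacement gives laws within total variation distance $h^2/s$. Hence
$$\Big|\mathbb E\Big[\prod_{l=1}^h(X_{i_l}-\mu)\,\Big|\,S,Y,Z\Big]\Big|\le\Big|\frac S{\sqrt s}-\mu\Big|^h+\frac{2^{h+1}h^2}{s}\le C_h\frac{1+S^2+\bar m^2}{s}.$$
The last step uses $|S/\sqrt s-\mu|\le2$ and $|\mu|\le|\bar m|/\sqrt s$. By Jensen's inequality, $\mathbb Eb_h^2\le C_h/s^2$ after enlarging $C_h$. Since $1-\mu^2\ge3/4$, the lemma follows. ∎

**Proof of Lemma 6.** We use Theorem 6.7 of Boucheron et al. (2013), applied to a function and to its negative. If $w$ is a function of independent variables and, at every point, the squares of its largest one-coordinate changes sum to at most $v$, then
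$$\Pr(|w-\mathbb Ew|>t)\le2e^{-t^2/(2v)}.$$

Fix $(Y,X_T)$, and let $\bar\psi(z)\in[0,1]$ be the conditional mean of $\psi$ given these variables and $Z=z$. This function does not depend on $\pi$. Let $g(u_1,\dots,u_M)$ be the mean of $\bar\psi(Z)$ when the $Z_l$ are independent with means $u_l$. Then
$$w(\pi):=\mathbb E_{T,\pi}\psi=\mathbb E_{Y,X_T}\,g\big(\eta X_{\pi(1)},\dots,\eta X_{\pi(M)}\big).$$

The coefficient of $\bar\psi$ on the unit vector $(Z_l-u_l)/\sqrt{1-u_l^2}$ is $\sqrt{1-u_l^2}\,\partial_lg$. When all $|u_l|=\eta$, Bessel's inequality gives
$$(1-\eta^2)\sum_l(\partial_lg)^2\le\operatorname{Var}\bar\psi\le1/4.$$
Since $g$ is affine in each argument, changing $\pi(l)$ changes $w$ by at most $2\eta\,\mathbb E_{Y,X_T}|\partial_lg|$. The squares of these changes sum to at most $v=2\eta^2$. By (2), $\mathbb E_\pi w=\mathbb E_T\psi$. Take $t=1/(2n)$ and use $n\eta\le1/s$. ∎

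**Proof of Theorem 2.** Let $j=\lceil10A\rceil$. We have $\varepsilon^4/s=\kappa^4/n$ and $1/s^2\le c/n$. By Lemma 5, we can choose $\kappa$ and $c$ so that $\chi_l\le1/(16n)$ for all $l\le j$. Draw $T$ and then $\pi$ uniformly at random. We follow the average-correlation method of Feldman et al. (2017).

Fix a query $\psi$. Write $p$, $p_T$ and $p_\circ$ for its means under $P_{T,\pi}$, $P_T$ and $P_\circ$. Suppose that $p_\circ$ is not a valid answer under $P_{T,\pi}$. Then $\delta=|p-p_\circ|$ exceeds both $1/n$ and $\sqrt{p(1-p)/n}$, so
$$\operatorname{Var}_\circ\psi\le p_\circ(1-p_\circ)\le p(1-p)+\delta<2n\delta^2.$$
Outside the event of Lemma 6 we have $|p_T-p_\circ|>\delta/2$, and thus
$$(p_T-p_\circ)^2>\operatorname{Var}_\circ\psi/(8n).\tag{5}$$

Let $\mathcal T$ be the collection of sets satisfying (5) with a given sign of $p_T-p_\circ$. Suppose it contains a fraction $\nu>0$ of all sets. Average the identity $p_T-p_\circ=\mathbb E_\circ[(\psi-p_\circ)(G_T-1)]$ over $\mathcal T$ and apply Cauchy–Schwarz. It follows that the average of $\chi_{|T\cap T'|}$ over $\mathcal T\times\mathcal T$ exceeds $1/(8n)$.

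For fixed $T$ and uniform $T'$, the probability that $|T\cap T'|\ge l$ is at most $(s^2/m)^l=s^{-2l}$. Therefore
$$\frac1{8n}<\frac1{16n}+\frac1\nu\sum_{l>j}\Big(\frac4{s^2}\Big)^l.$$
This gives $\nu\le32n(4/s^2)^{j+1}=O_A(s^{-20A})$. Including Lemma 6, the answer $p_\circ$ is invalid with probability $O_A(s^{-20A})$.

Let the oracle return $p_\circ$ whenever this is valid, and the exact mean otherwise. Fix the random seed of the algorithm, and consider its run when every answer is $p_\circ$. The queries and the output $f_\circ$ of this run do not depend on $(T,\pi)$. Add the error indicator of $f_\circ$ as one more query.

There are at most $s^{17A}+1$ queries, so all their answers are valid with probability $1-O_A(s^{-3})$. In that case the algorithm outputs $f_\circ$, whose error under $P_{T,\pi}$ is at least $R^*(P_\circ)-n^{-1/2}$.

On the other hand, using the Bayes rule of $P_T$ together with (2) shows that $\mathbb E_\pi R^*(P_{T,\pi})\le R^*(P_T)$. By Lemma 4, the excess error averaged over $(T,\pi)$ and the seed is at least
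$$c_0\varepsilon-s^{-1/2}-O_A(s^{-3})\ge c_0\varepsilon/2$$
for large $s$. Some pair $(T,\pi)$ attains this bound. Apply Lemma 3, and decrease $c$ to at most $c_0\kappa/2$. ∎

### A.2 The Upper Bound

We use the variational inequality
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g.\tag{6}$$

**Proof of Lemma 7.** Put $u_t=y_tf_t(x_t)$ and $W_t=\sum_{c,a}v_t(c,a)$. All weights remain positive, because $|a\rho_t\phi_c|\le1/5$. The update gives
$$W_{t+1}-W_t=\rho_tu_t=u_t\sigma(-u_t)\le1.$$
Since $W_1=1$, we obtain $W_{n+1}\le n+1$ and $\sum_t\rho_tu_t\ge-1$.

Each final weight is at most $n+1$, and $|\mathcal A|\le n-1$. Hence
$$\sum_t\log\big(1+a\rho_ty_t\phi_c(x_t)\big)\le\log\big(N|\mathcal A|(n+1)\big)\le\Lambda.$$
Use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, together with $\rho_t^2\le\rho_t$, and sum over $c\in I$. With $z_t=y_tF(x_t)-aV(x_t)$, this yields $\sum_t\rho_tz_t\le|I|\Lambda/a$.

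Finally, $\ell$ is convex and $\ell'(u_t)=-\rho_t$, so $\ell(u_t)\le\ell(z_t)+\rho_t(z_t-u_t)$. Summing over $t$ completes the proof. ∎

**Proof of Lemma 8.** Reveal the nodes of $Q$ in a topological order. For $c\in I$, the variable $e^{-Yr_c(X)}$ is determined once the node of $c$ is revealed. Its conditional mean given the earlier nodes is at most one. Indeed, it equals $\int_{q_Y>0}q_{-Y}$ for a child, and $\sum_{y:q(y\mid x_J)>0}q(-y\mid x_J)$ for the label.

Truncation gives $e^{-Y\phi_c}\le e^{-Yr_c}+1/n$, so the conditional mean of $e^{-Y\phi_c}$ is at most $1+1/n$. Consequently,
$$\mathbb E_Qe^{U-YF/2}=\mathbb E_Q\prod_{c\in I}\frac{1+e^{-Y\phi_c}}2\le\Big(1+\frac1{2n}\Big)^s\le e^{1/2}.$$

For the second claim, we may assume that $\mathrm{KL}(P\|Q)$ is finite. Let $\mathcal B$ be the set of pairs $(x,y)$ with $yr_c(x)>B$ for some $c\in I$. For such a $c$, the factor $e^{-y\phi_c}$ equals $1/n$. A union bound and the same conditioning give
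$$\mathbb E_Q\big[e^{-YF}1_{\mathcal B}\big]\le\frac sn\Big(1+\frac1n\Big)^{s-1}\le\frac{es}n.$$

Define $h(x)=\max_yQ(y\mid x)/\sigma(yF(x))$. For $(x,y)\notin\mathcal B$, truncation can only increase the margin, so the ratio is at most one by Lemma 1. For $(x,y)\in\mathcal B$, it is at most $1+Q(y\mid x)e^{-yF(x)}$. Hence $\mathbb E_Qh(X)\le1+es/n$.

Apply (6) to the laws of $X$, and then the chain rule for KL divergence:
$$L(F)-L^*\le\mathbb E_P\log\frac{P(Y\mid X)}{Q(Y\mid X)}+\mathbb E_P\log h(X)\le\mathrm{KL}(P\|Q)+\frac{es}n.\qquad∎$$

**Proof of Theorem 9.** The score $f_t$ is independent of the $t$-th example, and $L$ is convex. Lemma 7 therefore gives
$$\mathbb E\,L(\hat f)\le\mathbb E_P\,\ell(YF-aV)+\frac{|I|\Lambda}{an}+\frac1n.\tag{7}$$
Write $K=\mathrm{KL}(P\|Q)$ and $\delta=\sqrt{sB\Lambda/n}\ge n^{-1/2}$. Taking $I=\emptyset$ shows that $\mathbb EL(\hat f)\le\log2+1/n$. This proves the theorem if $K\ge1$ or $\delta\ge1$. Otherwise $s<n$, and we let $I$ be the candidate set of $Q$.

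The ratio $\log\cosh(u/2)/u^2$ decreases in $|u|$, and $\log\cosh(B/2)\ge B\log\cosh(1/2)\ge B/9$. Thus $V\le9BU$. Put $\theta=9aB/2<1$. Since $\ell$ is nonnegative, decreasing and convex,
$$\ell(YF-aV)\le\ell(YF)+\theta\,\ell(YF-2U)\le\ell(YF)+2\theta\log\big(1+e^{U-YF/2}\big).$$
By (6) and Lemma 8, the last logarithm has $P$-mean at most $K+\log(1+e^{1/2})\le2$. Substituting into (7) and using Lemma 8 again,
$$\mathbb E\,L(\hat f)-L^*\le K+18aB+\frac{\delta^2}{aB}+\frac{es+1}n.$$
The grid $\mathcal A$ contains a rate with $\delta/10<aB\le\delta/5$. For this rate, the last three terms sum to at most $3.6\delta+10\delta+4\delta^2\le18\delta$. ∎

**Proof of Corollary 10.** From $n'$ observations of a law on $q$ points, the add-one estimate has expected KL error at most $q/(n'+1)$. If $n'$ is binomial with parameters $(n,p)$, then $p\,\mathbb E[1/(n'+1)]\le1/(n+1)$. Each mechanism has at most $2q^k$ parent configurations, so $\mathbb E\,\mathrm{KL}(P\|Q)\le2sq^{k+1}/n$. Apply Theorem 9 and (1). ∎

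### A.3 The Nonparametric Rates

Here constants may depend on $k$ and $\beta$.

**Proof of Theorem 11, upper bound.** Fix a child $x$ with feature parents $z$. Let $e_1,e_2,\dots$ be an orthonormal basis of the piecewise polynomials of degree less than $\lceil\beta\rceil$ on $m$ equal intervals. There are $O(m)$ basis functions. The response $e_j(x)$ has conditional variance at most 2 given $(z,y)$, and its conditional mean is bounded by $\sqrt2$.

Regress each $e_j(x)$ on the functions of $(z,y)$ that are piecewise polynomial in $z$, with the same degree and mesh. This space has dimension $O(m^k)$. Truncate the least squares fits at $\pm\sqrt2$.

We use Theorem 11.3 of Györfi et al. (2002). For bounded conditional mean and variance, and any design distribution, truncated least squares on a linear space of dimension $K$ has expected squared error at most $CK\log n/n$ plus eight times the squared approximation error.

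Piecewise Taylor polynomials approximate $p_y(x\mid z)$ uniformly within $Cm^{-\beta}$. Sum the regression bounds over $j$ and apply Bessel's inequality. The resulting series estimate $\tilde p$ satisfies
$$\mathbb E\int_0^1\big(\tilde p_Y(x\mid Z)-p_Y(x\mid Z)\big)^2dx\le C\Big(\frac{m^{k+1}\log n}n+m^{-2\beta}\Big).$$

Truncate $\tilde p$ to $[\frac12,2]$ and normalize it in $x$. This changes the bound by at most a constant factor and gives a density with values in $[\frac14,4]$. Its KL error is at most four times its squared error. Take $m\asymp(n/\log n)^{1/(2\beta+k+1)}$, and estimate the class prior by the add-one rule. Then
$$\mathbb E\,\mathrm{KL}(P\|Q)\le Cs\,(\log n/n)^{2\beta/(2\beta+k+1)}.$$
Theorem 9 and (1) give the claim.

**Proof of Theorem 11, lower bound.** Let $s'=s-1$, and for a small constant $\kappa$ put
$$m=\big\lceil n^{1/(2\beta+k+1)}\big\rceil,\qquad\theta=\kappa\min\{m^{-\beta},s'^{-1/2}\},\qquad\omega=\theta\sqrt{s'}\le\kappa.$$
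Fix a nonzero smooth function $b(x,z)$ supported inside $(0,1)^{k+1}$, with $|b|\le1$ and $\int b(x,z)\,dx=0$ for all $z$. Let $b_c$ be its copy on cell $c$ of the grid of mesh $1/m$.

Let $Y$ and a vector $Z$ of $k$ features be independent and uniform. Give the $i$-th child the density $1+yh_i(x_i,z)$, where
$$h_i=\theta\sum_c\tau_{ic}b_c$$
and the $\tau_{ic}$ are independent uniform signs. The remaining features are independent and uniform. For small $\kappa$, all these laws belong to $\mathcal P$ and share one graph.

For any such family of functions $h_i$, the Bayes risk is $\frac12-\frac12\|O\|_1$, where
$$O=\sum_{|J|\text{ odd}}\ \prod_{i\in J}h_i$$
and norms refer to the uniform law. Given $z$, the products are orthogonal. Put $v(z)=\sum_i\int h_i^2\,dx_i\le\omega^2$. The conditional second moment of $O$ is at most $\sinh v\le2v$. That of its terms with $|J|\ge3$ is at most $\sinh v-v\le v^3$.

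The linear part $G=\sum_ih_i$ satisfies $\|G\|_2^2=\omega^2\|b\|_2^2$ and $\|G\|_4^4\le3\omega^4$. Hölder's inequality gives $\|G\|_1\ge c_b\omega$, where $c_b>0$ depends only on $b$. Hence $\|O\|_1\ge c_b\omega-\omega^3$ for every $\tau$.

Given the sample, the signs $\tau_{ic}$ remain independent. The posterior predictive law thus has the same form, with each $\tau_{ic}$ replaced by its posterior mean $\bar\tau_{ic}$. The quantity $\mathbb E|\bar\tau_{ic}|$ is the total variation distance between the laws of the sample given $\tau_{ic}=\pm1$. Flipping one sign changes the law of an observation by at most $8\theta^2m^{-k-1}$ in KL divergence. By convexity and Pinsker's inequality,
$$\mathbb E\bar\tau_{ic}^2\le\mathbb E|\bar\tau_{ic}|\le2\sqrt{n\theta^2m^{-k-1}}\le2\kappa.$$

The function $\bar O$ of the predictive law therefore satisfies $\mathbb E\|\bar O\|_1\le2\sqrt\kappa\,\omega$. No classifier has posterior expected error below $\frac12-\frac12\|\bar O\|_1$. The average excess error is consequently at least $\frac12(c_b-\kappa^2-2\sqrt\kappa)\,\omega$, which proves the claim for small $\kappa$. ∎
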